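\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tF}{\widetilde F}
\newcommand{\tJ}{\widetilde J}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The effective depth of unrolled gradient descent,\\ with and without the Morse parametric condition}
\author{Claude}
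\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentiable programming replaces the lower level of a bilevel problem by $k$ gradient steps. Without convexity, the resulting map can have a Lipschitz constant exponential in $k$, and standard generalization bounds require a number of training tasks linear in $k$. We show that its effective depth is much smaller than $k$. Suppose that the lower level is bounded below, has Lipschitz gradient and Hessian, and that the step is at most the inverse of the gradient's Lipschitz constant. Then, in real arithmetic, the $k$ iterates can be reproduced with exponentially small error in $O(k^{3/4}\log k)$ rounds of parallel gradient and Hessian evaluations. For polynomial lower levels, we deduce that $\widetilde O(dk^{3/4})$ tasks suffice to learn $d$ parameters, for every task distribution. This is sharp in the worst case, up to logarithms. For a fixed coercive semi-algebraic family satisfying the Morse parametric condition, with compact task and parameter sets, both the number of rounds and the number of tasks become polylogarithmic in $k$. Order $\log k$ tasks can still be necessary.
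\end{abstract}

\section{Introduction}

Hyper-parameter tuning and meta-learning lead to bilevel problems with one lower level per task \cite{franceschi}. A task $\tau$ consists of a training objective $g_\tau(x,y)$ and a validation loss $f_\tau(x,y)$, where $x\in\RR^n$ is shared by all tasks and $y\in\RR^m$ is the lower-level variable. The \emph{differentiable programming strategy} draws $T$ tasks and solves
\begin{equation}\label{eq:DP}\tag{DP}
\min_{(x,z)\in\Theta}\ \frac1T\sum_{i=1}^T\varphi^k_{\tau_i}(x,z),
\qquad \varphi^k_\tau(x,z):=f_\tau\big(x,\cA^k_\tau(x,z)\big),
\end{equation}
where $\cA^k_\tau(x,z)$ is the result of $k$ gradient steps on $g_\tau(x,\cdot)$ from $z$. Model-agnostic meta-learning (MAML) \cite{finn} is the case where only $z$ is learned.

Bolte, L\^e, Pauwels and Vaiter \cite{BLPV} studied \eqref{eq:DP} for one nonconvex task. They showed that optimizing over $z$ removes the lower-level constraint, and that this can produce minimizers whose curvature is exponential in $k$. Such minimizers exploit trajectories that stay for a long time near a saddle. They also introduced the \emph{Morse parametric} condition, under which all lower-level critical points are nondegenerate, as an intermediate between strong convexity and full generality.

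This raises a question that one task cannot reveal. An exponentially sensitive map reads about $k$ digits of each parameter. Can an optimizer use these digits to steer each training task to a prescribed outcome, and thereby fit order $k$ tasks per parameter? We prove that it cannot. Up to logarithms, the worst-case number is $k^{3/4}$, and under the Morse parametric condition it is polylogarithmic.

\subsection{Effective depth and its consequences}

All results below assume a stable descent regime: a step at most the inverse of the gradient's Lipschitz constant, a Lipschitz Hessian, and a bounded decrease of the objective (Assumption~\ref{as:descent}). We write $\log^*$ for the iterated logarithm in base two.

\paragraph{Compressing the lower-level iterations:}
We give an algorithm that reproduces $k$ gradient iterates, with exponentially small error, in $O(k^{3/4}\log k)$ parallel rounds. Under a quantitative Morse condition, $O(\log k\,\log^*k)$ rounds suffice (Theorem~\ref{th:depth}). The constants are explicit and do not involve the dimension. No initialization is excluded, not even those exponentially close to the stable manifold of a saddle.

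The proof cuts a trajectory into few \emph{phases}, on each of which the Hessian is nearly constant. A phase may still be exponentially unstable. We cross it by Newton-type steps with exponential weights in time, and we double the exponent at every step. The symmetry of the Hessian gives a stability estimate for every exponent, with no spectral gap assumption.

\paragraph{Generalization with long inner loops:}
For polynomial or semi-algebraic lower levels, the algorithm shows that $\cA^k_\tau$ is exponentially close to a piecewise rational map of subexponential size. This size is quasi-polynomial in $k$ in the Morse case (Theorem~\ref{th:tame}). We deduce bounds, valid for every task distribution, on the uniform gap between \eqref{eq:DP} and its expectation (Theorem~\ref{th:gen}). With $d$ learned parameters and polynomial lower levels, the gap is $\widetilde O\big(\sqrt{dk^{3/4}/T}\big)$.

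\paragraph{Lower bounds:}
For each large $k$ we construct polynomial MAML tasks that attain this rate up to a logarithm (Theorem~\ref{th:lower}). We also construct a fixed Morse parametric family that requires order $\log k$ tasks (Proposition~\ref{prop:lowerMorse}). The Morse class is therefore strictly intermediate in a statistical sense, see Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Lower level & Sufficient & Necessary in the worst case\\
\midrule
Strongly convex (classical) & $O(1)$ & \\
Fixed semi-algebraic Morse family & $O(\log^3k\,\log^*k)$ & $\Omega(\log k)$\\
Polynomial of degree $k^{O(1)}$ & $O(k^{3/4}\log^2k)$ & $\Omega(k^{3/4})$\\
\bottomrule
\end{tabular}
\caption{Number of tasks for a small uniform gap, as a function of $k$, in the stable descent regime with dimensions and regularity constants fixed.}
\label{tab}
\end{table}

\subsection{Related work}

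Two classical arguments bound the gap for nonconvex tasks. One combines covering numbers \cite{baxter} with the Lipschitz constant $e^{O(k)}$. The other counts sign patterns of polynomials of degree $e^{O(k)}$ \cite{GJ,BIW}. Both give $\widetilde O(\sqrt{dk/T})$. Bounds for data-driven tuning of gradient descent are likewise polynomial in the number of steps \cite{GR,sharma}. The stability bound of \cite{bao} is exponential in $k$ for nonconvex lower levels, and the analysis of multi-step MAML in \cite{ji} takes a step of order $1/k$. Here the step is fixed. Nonconvex lower levels defined through an algorithm are also studied in \cite{jiang}, and the growth of unrolled derivatives in \cite{mehmood}; these works concern optimization. A qualitative antecedent of our approach is Yomdin's theorem that $C^\infty$ maps of zero entropy have subexponential volume growth \cite{yomdin}.

Evaluating a recursion in parallel by applying a Newton-type method to the whole trajectory is an old idea \cite{BZ}, recently used for sequence models \cite{lim}. The guarantees of \cite{gonzalez} give polylogarithmic time for systems with a negative Lyapunov exponent, and their conditioning bounds deteriorate exponentially when the exponent is positive. The trajectories that matter here can have a positive exponent over their whole length.

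Several ingredients come from elsewhere. Lemma~\ref{lem:carleman} is a discrete form of the convexity estimates of Agmon and Nirenberg \cite{AN}. Least squares with such Carleman weights are used in inverse problems \cite{klibanov,BBE}. The general count of phases is an ``improve or localize'' argument \cite{JNJ}. The passage from algebraic algorithms to sample complexity follows \cite{GJ,BIW}. The main lower bound combines a horseshoe, bit extraction as in \cite{BMM}, and the scaling used in \cite{CDHS}.

\section{Setting and a parallel lower-level routine}

\subsection{The lower-level iterations}

Fix a step $\alpha>0$ and an integer $k\ge2$. For a task $\tau$ and $(x,z)\in\Theta$, set
\[
h=\alpha g_\tau(x,\cdot),\qquad F(y)=y-\nabla h(y),\qquad y_t=F^t(z),\qquad v_t=y_{t+1}-y_t .
\]
Thus $\cA^k_\tau(x,z)=y_k$. We write $\BB(y,r)$ for a closed Euclidean ball and use the operator norm for matrices.

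\begin{assumption}[Stable descent]\label{as:descent}
The function $h$ is $C^2$. There are $\rho,\Delta>0$ and a convex set $Y$ containing $\BB(y_t,1/\rho)$ for $0\le t\le k$ such that, on $Y$, we have $\|\nabla^2h\|\le1$, the Hessian $\nabla^2h$ is $\rho$-Lipschitz, and $h\ge h(z)-\Delta$.
\end{assumption}

Under this assumption $F$ is $2$-Lipschitz on $Y$, and the descent lemma gives
\begin{equation}\label{eq:energy}
\sum_{t<k}\|v_t\|^2\le2\Delta .
\end{equation}

\begin{assumption}[Quantitative Morse condition]\label{as:morse}
There are $\mu\in(0,1]$ and $0<\gamma\le2^{-13}\mu^2/\rho$ such that, for $t<k$, if $\|\nabla h(y_t)\|\le\gamma$ then $\nabla^2h(y_t)$ has no eigenvalue in $(-\mu,\mu)$.
\end{assumption}

The upper bound on $\gamma$ is harmless, since $\gamma$ can always be decreased. Our last assumption is the lower-level framework of \cite[Assumption 2.1]{BLPV}, with the task as an additional parameter.

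\begin{assumption}[Semi-algebraic family]\label{as:sa}
We have $g_\tau(x,y)=g(\tau,x,y)$ for a semi-algebraic $C^3$ function $g$ on a Euclidean space. The set $\cT$ of tasks and the set $\Theta$ are compact. For $\tau\in\cT$ and $(x,z)\in\Theta$, the function $g_\tau(x,\cdot)$ is coercive and has a $(1/\alpha)$-Lipschitz gradient.
\end{assumption}

We call such a family \emph{Morse parametric} if all these functions $g_\tau(x,\cdot)$ have only nondegenerate critical points. This is implied by the qualification condition of \cite{BLPV}.

\begin{lemma}[Uniform constants]\label{lem:uniform}
Assumption~\ref{as:sa} implies Assumption~\ref{as:descent}, with $\rho$, $\Delta$ and a ball $Y$ independent of $(\tau,x,z,k)$. If the family is Morse parametric, Assumption~\ref{as:morse} also holds with constants independent of $(\tau,x,z,k)$.
\end{lemma}

\begin{proof}
By the descent lemma, $h\le h(z)$ on the whole polygonal line through the iterates. By coercivity, $h>h(z)$ on some sphere enclosing $z$. This remains true, with the same sphere, for nearby $(\tau,x,z)$, and the polygonal line cannot cross the sphere. By compactness, all trajectories lie in one closed ball. Increase its radius by one to obtain $Y$. Since $g$ is $C^3$, uniform constants $\rho\ge1$ and $\Delta$ exist. In the Morse case, $\|\nabla h(y)\|+\sigma_{\min}(\nabla^2h(y))$ is continuous and positive on $\cT\times\Theta\times Y$, hence bounded away from zero.
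\end{proof}

\subsection{The parallel routine}

We work in real arithmetic. Fix an integer precision $b\ge k$ and put
\[
B=k+b+9,\qquad I=\lceil\log_2(kB)\rceil .
\]
An \emph{oracle} is a pair of maps $\tF:\RR^m\to\RR^m$ and $\tJ:\RR^m\to\RR^{m\times m}$ such that
\begin{equation}\label{eq:oracle}
\rho\|\tF-F\|\le2^{-4kB},\qquad\|\tJ-DF\|\le2^{-4kB}\qquad\text{on }Y.
\end{equation}
Exact gradients and Hessians provide one. A \emph{round} is a batch of simultaneous oracle calls.

Algorithm~\ref{alg:sweep} tries to advance $w$ steps from a point $p$. Given a guess $u=(u_0,\dots,u_w)$ and a weight $\Lambda\ge1$, it minimizes
\begin{equation}\label{eq:Q}
\begin{aligned}
Q(u')&=\|u'_w-p\|^2+w\sum_{t=0}^{w-1}\Lambda^{2(w-t-1)}\|r_t(u')\|^2,\\
r_t(u')&=u'_{t+1}-\tF(u_t)-\tJ(u_t)(u'_t-u_t),
\end{aligned}
\end{equation}
subject to $u_0'=p$. The affine map $(u'_1,\dots,u'_w)\mapsto(r_0,\dots,r_{w-1})$ is block triangular with identity diagonal. Hence $Q$ is a strictly convex quadratic, whatever the oracle returns.

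\begin{algorithm}[H]
\caption{Weighted sweep from $p$ over $w$ steps}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE $u_t\gets p$ for $0\le t\le w$.
\FOR{$i=1,\dots,I$}
\STATE Call the oracle at $u_0,\dots,u_{w-1}$.
\STATE Replace $u$ by the minimizer of \eqref{eq:Q} with $\Lambda=\Lambda_i:=2^{2^i/w}$.
\ENDFOR
\STATE Call the oracle at $u_0,\dots,u_{w-1}$ and set $u_w\gets\tF(u_{w-1})$.
\STATE \emph{Accept} $u$ if $\rho\|u_{t+1}-\tF(u_t)\|\le2^{-B}$ for all $t<w$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Parallel lower-level descent}\label{alg:par}
\begin{algorithmic}[1]
\STATE $a\gets0$, $\hat y_0\gets z$.
\WHILE{$a<k$}
\STATE Run Algorithm~\ref{alg:sweep} from $\hat y_a$ for all $w=1,\dots,k-a$ simultaneously.
\STATE For the largest accepted $w$, set $\hat y_{a+t}\gets u_t$ for $1\le t\le w$, then $a\gets a+w$.
\ENDWHILE
\RETURN $\hat y_0,\dots,\hat y_k$.
\end{algorithmic}
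\end{algorithm}

The length $w=1$ is always accepted. One pass through the loop of Algorithm~\ref{alg:par} is called a \emph{stage}. It takes $I+1$ rounds.

\section{Phases of a gradient trajectory}

\begin{definition}[Phase]
A block $\{a,\dots,a+w-1\}$ of consecutive steps is a \emph{phase} if $w=1$ or
\[
w\sum_{t=a}^{a+w-1}\|v_t\|\le\frac1{128\rho}.
\]
\end{definition}

Every nonempty block contained in a phase is a phase.

\begin{proposition}[Number of phases]\label{prop:phases}
Under Assumption~\ref{as:descent}, the steps $0,\dots,k-1$ can be partitioned into at most $N$ phases, where
\begin{equation}\label{eq:Ngen}
N=1+27(\rho^2\Delta)^{1/4}k^{3/4}.
\end{equation}
If Assumption~\ref{as:morse} also holds, one can take instead
\begin{equation}\label{eq:Nmorse}
N=(2+2\Delta/\gamma^2)(3+2\log^*k).
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Proof of \eqref{eq:Ngen}.} Choose maximal phases from left to right. Extend each one, except the last, by one step. An extended block is not a phase. If it has $w$ steps and energy $e=\sum\|v_t\|^2$, Cauchy--Schwarz gives $w^{3/2}e^{1/2}>1/(128\rho)$, that is,
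\[
1<\sqrt{128\rho}\;w^{3/4}e^{1/4}.
\]
Each step belongs to at most two extended blocks. By H\"older's inequality and \eqref{eq:energy}, there are at most $\sqrt{128\rho}\,(2k)^{3/4}(4\Delta)^{1/4}\le27(\rho^2\Delta)^{1/4}k^{3/4}$ such blocks.

\textbf{Proof of \eqref{eq:Nmorse}.} Let $q=\lceil3/\mu\rceil\le4/\mu$. Then $q^2\rho\gamma\le2^{-9}$ and $(1-\mu)^q\le(1+\mu)^{-q}\le1/8$. Put
\[
\cS=\{0\le t<k:\|v_t\|>\gamma\}\cup\{-1,k\},
\]
so that $|\cS|\le2+2\Delta/\gamma^2$. Consider a step $t$ with $\dist(t,\cS)>q$. The symmetric matrix $J=DF(y_t)$ has its spectrum in $[0,1-\mu]\cup[1+\mu,2]$. For $t-q\le s<t+q$, the segment $[y_s,y_{s+1}]$ lies within $q\gamma$ of $y_t$. Since $v_{s+1}=F(y_{s+1})-F(y_s)$,
\[
\|v_{s+1}-Jv_s\|\le\rho q\gamma\|v_s\|.
\]
Solve this recursion forward from $t-q$ on the contracting subspace of $J$, and backward from $t+q$ on the expanding one. We get
\[
\|v_t\|\le\Big(\frac18+\frac18+2q^2\rho\gamma\Big)\max_{|s-t|\le q}\|v_s\|\le\frac12\max_{|s-t|\le q}\|v_s\| .
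\]
By induction on $j\ge0$, $\dist(t,\cS)>jq$ implies $\|v_t\|\le\gamma2^{-j}$.

Fix two consecutive elements of $\cS$, and let $G_j$ be the set of steps between them with $\dist(t,\cS)>jq$. Since $|G_j\setminus G_{j+1}|\le2q$, we have $\sum_{t\in G_j}\|v_t\|\le4q\gamma2^{-j}$. As $4q^2\gamma\le1/(128\rho)$, any block of at most $q2^j$ steps in $G_j$ is a phase.

Set $j_0=0$ and $j_{l+1}=j_l+2^{j_l}$. Then $G_{j_l}\setminus G_{j_{l+1}}$ splits into at most two phases. For $l=1+\log^*k$ we have $j_l\ge k$, so $G_{j_l}$ is empty. Thus $G_0$ splits into at most $2+2\log^*k$ phases. Each step in $\cS$ is a phase by itself, and the bound follows.
\end{proof}

From now on, $N$ denotes \eqref{eq:Ngen}, or \eqref{eq:Nmorse} when Assumption~\ref{as:morse} holds.

\section{Convergence of the parallel routine}

\subsection{Main depth result}

\begin{theorem}[Effective depth of gradient descent]\label{th:depth}
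Under Assumption~\ref{as:descent}, Algorithm~\ref{alg:par} with an oracle satisfying \eqref{eq:oracle} stops after at most $N$ stages, and
\[
\max_{t\le k}\|\hat y_t-y_t\|\le2^{-b}/\rho .
\]
It therefore uses $O(N\log b)$ rounds, each with at most $k^2$ oracle calls.
\end{theorem}

\begin{remark}[The exponent $3/4$]
In $k$ steps, gradient descent reaches a gradient of norm $\epsilon=O(k^{-1/2})$. Cubic regularization reaches this accuracy in $O(\epsilon^{-3/2})$ iterations \cite{NP}, that is, in order $k^{3/4}$. However, it follows a different path and may end in a different basin, so it does not evaluate $\varphi^k_\tau$. Theorem~\ref{th:depth} recovers the gradient trajectory itself in the same number of rounds, up to a logarithm. It bounds depth only: the total work exceeds that of gradient descent.
\end{remark}

\subsection{Crossing one phase}

The next estimate holds for every weight $\Lambda$, with the same constant.

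\begin{lemma}[Weighted stability]\label{lem:carleman}
Let $J$ be symmetric, let $\|J_t-J\|\le1/(2w)$ for $0\le t<w$, and let $\Lambda\ge1$. Every sequence $e_0,\dots,e_w$ with $e_0=0$ satisfies
\[
\max_{t\le w}\Lambda^{w-t}\|e_t\|\le2\Big(\|e_w\|+\sum_{t<w}\Lambda^{w-t-1}\|e_{t+1}-J_te_t\|\Big).
\]
\end{lemma}

\begin{proof}
Put $a_t=\Lambda^{w-t}e_t$ and $c_t=a_{t+1}-\Lambda^{-1}Ja_t$. Let $\Pi$ be the orthogonal projector onto the eigenspaces of $J$ with eigenvalues in $[-\Lambda,\Lambda]$, and let $\Pi'$ be the complementary projector. Then
\[
\|\Pi a_{t+1}\|\le\|\Pi a_t\|+\|c_t\|,\qquad\|\Pi'a_t\|\le\|\Pi'a_{t+1}\|+\|c_t\|.
\]
Iterating the first inequality from $0$ and the second from $w$ gives $\|a_t\|\le\|e_w\|+\sum_{s<w}\|c_s\|$. Moreover,
\[
\|c_s\|\le\Lambda^{w-s-1}\|e_{s+1}-J_se_s\|+\frac{\|a_s\|}{2w}.
\]
The last terms add up to at most $\frac12\max_s\|a_s\|$, which is absorbed by the left-hand side.
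\end{proof}

Replacing $h(y)$ by $\rho^2h(y/\rho)$ rescales the iterates and both algorithms by $\rho$. We may therefore assume $\rho=1$ for the rest of this section.

\begin{lemma}[A sweep crosses a phase]\label{lem:sweep}
Let $w\le k$ and $\delta=1/(64w)$. Suppose that $\BB(p,9\delta)\subset Y$ and that the exact iterates $p_t=F^t(p)$ satisfy $\|p_t-p\|\le\delta$ for $t\le w$. Then Algorithm~\ref{alg:sweep} accepts.
\end{lemma}

\begin{proof}
We prove that, after $i$ iterations,
\begin{equation}\label{eq:inv}
\|u_t-p_t\|\le8\delta\,\Lambda_i^{-(w-t)},\qquad0\le t\le w .
\end{equation}
For $i=0$ this holds with $\Lambda_0=2^{1/w}$, because $u_t=p$. Assume it for $i-1$ and put $\Lambda=\Lambda_i=\Lambda_{i-1}^2$. Since $\Lambda^w\le2^{2kB}$ and $2^{kB}\ge64k$, the oracle error $\eta=2^{-4kB}$ is at most $\delta^2\Lambda^{-w}$.

All the points $u_t$ lie in $\BB(p,9\delta)$. Write $\mathbf p=(p_0,\dots,p_w)$. Taylor's formula at $u_t$ gives
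\[
\|r_t(\mathbf p)\|\le\tfrac12\|u_t-p_t\|^2+2\eta\le34\delta^2\Lambda^{-(w-t)}\le\frac\delta w\,\Lambda^{-(w-t)} .
\]
Here the squared error pays for the squared weight. It follows that $Q(\mathbf p)\le2\delta^2$, so the minimizer $u^+$ also satisfies $Q(u^+)\le2\delta^2$. By Cauchy--Schwarz, for both $u'=\mathbf p$ and $u'=u^+$,
\[
\|u'_w-p\|+\sum_{t<w}\Lambda^{w-t-1}\|r_t(u')\|\le\sqrt{2Q(u')}\le2\delta .
\]
Apply Lemma~\ref{lem:carleman} to $e=u^+-\mathbf p$, with $J=DF(p)$ and $J_t=\tJ(u_t)$. Its hypothesis holds because $\|J_t-J\|\le9\delta+\eta\le1/(2w)$. Since $e_{t+1}-J_te_t=r_t(u^+)-r_t(\mathbf p)$, we obtain $\Lambda^{w-t}\|e_t\|\le8\delta$. This is \eqref{eq:inv} for $i$.

Finally $\Lambda_I\ge2^B$, so $\|u_t-p_t\|\le2^{-B}/8$ for $t<w$ at the end of the loop. For $t<w-1$, this gives $\|u_{t+1}-\tF(u_t)\|\le\frac38\,2^{-B}+\eta\le2^{-B}$. For $t=w-1$ the residual is zero by construction.
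\end{proof}

\subsection{Proof of Theorem~\ref{th:depth}}

We first check by induction that
\begin{equation}\label{eq:shadow}
\|\hat y_t-y_t\|\le2^{1-B}(2^t-1)\le2^{-b-8}.
\end{equation}
If this holds at $t$, then $\hat y_t\in Y$. The acceptance test and \eqref{eq:oracle} give $\|\hat y_{t+1}-F(\hat y_t)\|\le2^{1-B}$. Since $F$ is $2$-Lipschitz on $Y$, the bound holds at $t+1$. This proves the accuracy claim. The same induction shows that $\|F^t(\hat y_a)-y_{a+t}\|\le2^{-b-8}$ whenever $a+t\le k$.

Now fix a partition into at most $N$ phases, and consider a stage starting at time $a$. Let $w$ be the number of steps from $a$ to the end of its phase. If $w=1$, it is accepted. Otherwise, with $p=\hat y_a$,
\[
\|F^t(p)-p\|\le\frac1{128w}+2^{-b-7}\le\frac1{64w}\qquad(t\le w),
\]
and $\BB(p,9/(64w))\subset\BB(y_a,1)\subset Y$. By Lemma~\ref{lem:sweep}, $w$ is accepted. Every stage thus completes at least one phase. \qed

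\section{Generalization of the differentiable programming strategy}

In this section, Assumption~\ref{as:descent} holds with the same $\rho,\Delta$ for all tasks and all $(x,z)\in\Theta$. The same uniformity is required of Assumption~\ref{as:morse} when \eqref{eq:Nmorse} is used. We consider two cases.
\begin{itemize}
\item[(P)] Every $g_\tau$ is a polynomial in $(x,y)$ of degree at most $D$, where $D\ge2$.
\item[(S)] Assumption~\ref{as:sa} holds. Uniformity then follows from Lemma~\ref{lem:uniform}.
\end{itemize}
Constants denoted by $C$ or hidden in $O(\cdot)$ are absolute in case (P). In case (S) they may depend on the fixed data, but not on $k$, $b$, $T$ or the task distribution.

\subsection{Main generalization result}

Let $\Theta\subset\BB(0,R)$ lie in an affine subspace of dimension $d\ge1$. For instance, $d=m$ for MAML and $d=n$ when $z$ is fixed. Let each $f_\tau$ take values in $[0,1]$ and be $L_f$-Lipschitz on $\BB(0,R)\times\RR^m$, with $L_f\ge1$. For independent tasks $\tau,\tau_1,\dots,\tau_T$ with a common law, on which the losses depend measurably, define
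\[
\gap(k,T)=\EE\sup_{\theta\in\Theta}\Big|\frac1T\sum_{i=1}^T\varphi^k_{\tau_i}(\theta)-\EE\varphi^k_\tau(\theta)\Big| .
\]
A minimizer of \eqref{eq:DP} has expected excess risk at most $2\,\gap(k,T)$.

\begin{theorem}[Distribution-free generalization]\label{th:gen}
In case {\rm(P)}, with $K=k+T+n+m+D+R+L_f+\Delta+1/\rho$,
\[
\gap(k,T)\le C\log K\,\sqrt{\frac{dN}{T}} .
\]
In case {\rm(S)}, $\gap(k,T)\le C\sqrt{k^{3/4}\log^3(k+T)/T}$. If the family is moreover Morse parametric, then
\[
\gap(k,T)\le C\sqrt{\frac{\log^3(k+T)\,\log^*k}{T}} .
\]
\end{theorem}

\begin{remark}[Back to the bilevel constraint]
In case (S), suppose that $g$ satisfies the qualification condition of \cite{BLPV}. The local minimizers of $g_\tau(x,\cdot)$ then form finitely many $C^2$ branches in $(\tau,x)$ \cite[Proposition 3.6]{BLPV}. The distance from $y$ to these minimizers, truncated at one, is therefore an admissible loss. Theorem~\ref{th:gen} shows that, with polylogarithmically many tasks, no choice of $(x,z)$ violates the lower-level constraint appreciably more on the sample than on a fresh task. With a single task, a well-chosen $z$ removes this constraint altogether \cite[Proposition 5.2]{BLPV}.
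\end{remark}

\subsection{Algebraic complexity of the unrolled map}

A rational map is a vector of polynomials divided by one common denominator. Its degree is the largest degree of these polynomials and of the denominator.

\begin{definition}[Size]
A map is \emph{piecewise rational of size $S$} if there are at most $S$ polynomials, called tests, and at most $S$ rational maps, called formulas, all of degree at most $S$, with the following property. On each set where all tests have prescribed signs in $\{-,0,+\}$, the map equals one formula whose denominator does not vanish there.
\end{definition}

The composition of maps of sizes $S_1$ and $S_2$ has size at most $2S_1S_2$. To see this, substitute each formula of the inner map in each test and formula of the outer map. Then clear denominators, using an even power for the tests.

We also use Warren's bound in the form \cite[Corollary 2.1]{GJ}: for $s\ge d$, a family of $s$ polynomials of degree at most $e_0\ge1$ in $d$ variables has at most $(8\mathrm e\,se_0/d)^d$ sign patterns. In particular, for any $s\ge1$,
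\begin{equation}\label{eq:warren}
\text{the number of sign patterns is at most }(8\mathrm e\,se_0)^d .
\end{equation}

\begin{theorem}[Approximation of the unrolled map]\label{th:tame}
For every task and every integer $b\ge k$, the map $\cA^k_\tau$ is within $2^{-b}/\rho$, uniformly on $\Theta$, of a piecewise rational map of size $S$, where
\[
\log S\le CN\log^2(bmD)\quad\text{in case {\rm(P)}},\qquad
\log S\le CN\log^3b\quad\text{in case {\rm(S)}} .
\]
\end{theorem}

For comparison, the exact degree of $\cA_\tau^k$ in case (P) can be $(D-1)^k$. For case (S) we need a rational oracle.

\begin{lemma}[Rational approximation of semi-algebraic maps]\label{lem:sa}
Let $\psi$ be a continuous semi-algebraic map between Euclidean spaces, and let $Z$ be compact. There is $C$ such that, for each integer $\ell\ge2$, some piecewise rational map of size $\ell^C$ is within $2^{-\ell}$ of $\psi$ on $Z$.
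\end{lemma}

\begin{proof}
We first prove a claim about roots. Fix $D_0$ and $R_0$. There is a list of $\ell^{O(1)}$ complex rational functions, of degree $\ell^{O(1)}$, with the following property. For each nonzero polynomial $P$ of degree at most $D_0$ and each root $\xi$ with $|\xi|\le R_0$, one of them is defined at the coefficients of $P$ and takes there a value within $2^{-\ell}$ of $\xi$.

We use induction on $D_0$, the case $D_0=0$ being empty. Let $r$ be the minimum of $1$ and the distance from $\xi$ to the roots of $P'$. If $r<1$, induction gives an approximation $\hat\xi$ of the nearest root of $P'$, with error at most $2^{-\ell-1}$. If $r=1$, put $\hat\xi=0$. When $r\le2^{-\ell-1}$, the value $\hat\xi$ suffices.

Otherwise $|\xi-\hat\xi|\le(R_0+2)r$. For each $0\le i\le\ell+1$, fix a $2^{-i}/(8D_0)$-net of the disc of radius $(R_0+2)2^{1-i}$ about $0$. These nets have $O(\ell)$ points in total. Adding one of them to $\hat\xi$ gives a point in the disc of radius $r/(8D_0)$ about $\xi$. On that disc $|P''/P'|\le2D_0/r$, so a Newton step from $u$ satisfies
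\[
|u^+-\xi|=|u-\xi|\,\Big|\int_0^1\Big(1-\frac{P'(\xi+s(u-\xi))}{P'(u)}\Big)ds\Big|\le\frac{4D_0}r|u-\xi|^2 .
\]
Hence $\lceil\log_2\ell\rceil$ Newton steps reach accuracy $2^{-\ell}$. Each multiplies the degree by a constant. This proves the claim.

For the lemma, we may treat the coordinates of $\psi$ separately. The graph of a scalar $\psi$ is described by the signs of finitely many polynomials $P_i(a,t)$. For each $a$, some $P_i(a,\cdot)$ is nonzero and vanishes at $\psi(a)$, since otherwise the graph would contain a vertical segment. Apply the claim to each $P_i$ and take real parts. At each $a$, select the first function in the resulting list that is defined and $2^{-\ell}$-accurate, or $0$ if there is none. The condition $|t-\psi(a)|\le\epsilon$ is a fixed semi-algebraic condition on $(a,t,\epsilon)$. The selection therefore requires $\ell^{O(1)}$ tests of degree $\ell^{O(1)}$.
\end{proof}

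\begin{proof}[Proof of Theorem~\ref{th:tame}]
View a stage of Algorithm~\ref{alg:par} as a map $(x,p,a)\mapsto(x,u_w,a+w)$, equal to the identity when $a=k$. To describe it, run the sweeps for all $w\le k$ and select the largest accepted $w\le k-a$. By Theorem~\ref{th:depth}, composing $\lfloor N\rfloor$ copies of this map approximates $\cA^k_\tau$ as required. It remains to bound the size of one stage.

\textbf{Case (P).} Use the exact oracle. The normal equations of \eqref{eq:Q} form a positive definite system of order at most $mk$. Their coefficients are polynomials of degree at most $2D$ in $(x,p,u)$. By Cramer's rule, a round acts as a rational map of degree $O(mkD)$ with a nonvanishing denominator. The output of each sweep and its acceptance tests thus have degree $(mkD)^{O(I)}$ in $(x,p)$. There are at most $k^2$ acceptance tests, $k+1$ tests on $a$ and $k+1$ formulas. As $I=O(\log b)$, the logarithm of the size is $O(\log^2(bmD))$.

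\textbf{Case (S).} Apply Lemma~\ref{lem:sa} to $(F,DF)$ as a function of $(\tau,x,y)$, with $\ell=O(b^2)$. This gives an oracle of size $b^{O(1)}$ satisfying \eqref{eq:oracle}. Call a \emph{branch} after $i$ rounds a nonempty set of inputs $(x,p)$ defined by prescribing the signs of all oracle tests met so far. On a branch, Cramer's rule shows that the iterate of each sweep is rational in $(x,p)$, of degree $b^{O(i)}$.

The next round meets $b^{O(1)}$ tests, of degree $b^{O(I)}$ in $(x,p)$. Since $n+m$ is fixed, \eqref{eq:warren} shows that each branch splits into at most $b^{O(I)}$ branches. There are consequently $b^{O(I^2)}$ branches over the whole stage. Collect the tests and formulas of all branches, including the acceptance tests and the tests on $a$. Their signs determine the branch round by round, and then the output formula. The stage has size $b^{O(I^2)}=\exp(O(\log^3b))$.
\end{proof}

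\subsection{Proof of Theorem~\ref{th:gen}}

In case (S), define $K$ with $D=2$, so that $K=O(k+T)$. Set $\epsilon=1/(L_fT)$ and $b=k+\lceil3\log_2K\rceil$. Then $2^{-b}/\rho\le\epsilon$. Fix $\tau_1,\dots,\tau_T$, and let $\widehat\cA_i$ be the approximation of $\cA^k_{\tau_i}$ given by Theorem~\ref{th:tame}.

By \eqref{eq:energy}, $\|y_k-z\|\le\sqrt{2k\Delta}$. Hence the points $(x,\widehat\cA_i(x,z))$ lie in a cube of side $K^{O(1)}$. Cut this cube into boxes of diameter at most $\epsilon$, using $K^{O(1)}$ hyperplanes parallel to the coordinate hyperplanes. Collect the tests of all the $\widehat\cA_i$. For each formula and each hyperplane, add the polynomial whose sign tells on which side the corresponding point lies.

This gives $SK^{O(1)}$ polynomials of degree at most $2S$. By \eqref{eq:warren}, they have $M\le(S^2K^{O(1)})^d$ sign patterns on $\Theta$. If $\theta$ and $\theta'$ have the same pattern, then
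\[
|\varphi^k_{\tau_i}(\theta)-\varphi^k_{\tau_i}(\theta')|\le3L_f\epsilon=3/T\qquad\text{for all }i.
\]
By symmetrization, the gap is at most twice the expected Rademacher average. By Massart's lemma, the absolute Rademacher average of $M$ vectors in $[0,1]^T$ is at most $\sqrt{2\log(2M)/T}$; see \cite[Chapter 26]{SSBD} for both facts. Therefore
\[
\gap(k,T)\le\frac6T+C\sqrt{\frac{d(\log S+\log K)}T}.
\]
Theorem~\ref{th:tame}, Proposition~\ref{prop:phases} and Lemma~\ref{lem:uniform} give the three bounds. \qed

\section{Sharpness: tasks that an initialization can memorize}

In this section $n=0$ and $\alpha=1$, so only the initialization is learned. A finite set of tasks is \emph{shattered} if every assignment of values in $\{0,1\}$ to these tasks equals $\tau\mapsto\varphi^k_\tau(z)$ for some $z\in\Theta$.

\begin{lemma}[Shattering forces a gap]\label{lem:shatter}
For the uniform distribution on $M\ge2$ shattered tasks, $\gap(k,T)\ge c\min\{1,\sqrt{M/T}\}$, where $c>0$ is absolute.
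\end{lemma}

\begin{proof}
If $T\le M/2$, some $z$ has loss $0$ on all sampled tasks and $1$ on all others, so the gap is at least $1/2$. In general, the gap is at least the expected total variation distance between the empirical and uniform distributions. This equals $M\,\EE|X|/(2T)$, where $X$ is a centered binomial variable with parameters $(T,1/M)$. For $T>M/2$, its variance satisfies $\sigma^2\ge T/(2M)\ge1/4$, and $\EE X^4\le3\sigma^4+\sigma^2\le7\sigma^4$. H\"older's inequality gives $\EE|X|\ge\sigma/\sqrt7$.
\end{proof}

\subsection{The exponent $3/4$ is optimal}

\begin{theorem}[Matching lower bound]\label{th:lower}
There are absolute constants $\rho,\Delta,k_0,c>0$ with the following property. For $k\ge k_0$, $m\ge3$ and $\Theta=[-1,1]^m$, there is a shattered set of $(m-2)\lfloor k^{3/4}/4\rfloor$ tasks. Their lower levels are polynomials of degree at most $k^5$ that satisfy Assumption~\ref{as:descent} for all $z\in\Theta$. Their losses are $1$-Lipschitz with values in $[0,1]$. For the uniform distribution on these tasks,
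\[
\gap(k,T)\ge c\min\Big\{1,\sqrt{mk^{3/4}/T}\Big\}.
\]
\end{theorem}

For these tasks, Theorem~\ref{th:gen} gives the same rate up to a factor $\log(k+m+T)$. In the construction, one coordinate descends slowly and serves as a clock. It drives two other coordinates through a horseshoe, which reveals one bit of the initialization at each turn.

All auxiliary functions in the proof are chosen in the Gevrey class, meaning that their derivatives of order $r$ are bounded by $C^{r+1}(r!)^2$. This class contains bump functions and cutoffs, and is stable under products.

\begin{proof}
\textbf{Step 1: one turn of the horseshoe.} Let $P(u)=2u^2-5$, $Z=[-2,2]\times[-1,1]$ and $W=(u,v)$. For small $\delta>0$, compose the following maps in order:
\begin{enumerate}
\item the matrix $\mathrm{diag}(1,\delta^2)$;
\item the time-one map of $\dot u=\delta vP'(u)$, $\dot v=\delta P(u)$;
\item the matrix $\mathrm{diag}(\delta,1/\delta)$;
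\item the symmetric matrix with eigenvalue $2$ on $(1,1)$ and $\delta$ on $(1,-1)$;
\item the matrix $\mathrm{diag}(1,\delta)$.
\end{enumerate}
Uniformly for $(u,v)\in Z$, the image after the second map is $(u,\delta P(u))+O(\delta^2)$. The next three images are $(0,P(u))$, $(P(u),P(u))$ and $(P(u),0)$, each up to $O(\delta)$. Fix $\delta$ so that the final error is at most $1/2$.

Each of these maps is the time-one map of a gradient flow $\dot W=-\nabla U_i(W)$. The second has potential $-\delta vP(u)$, and a positive definite matrix $A$ has potential $-\frac12\langle(\log A)W,W\rangle$. Take five nonnegative bumps $\psi_i(s)$ of integral one, with successive disjoint supports in $(1/4,3/4)$. Let $U(s,W)$ be $\sum_i\psi_i(s)U_i(W)$, multiplied by a cutoff in $W$ equal to one near all the trajectories just considered. Then $U$ is compactly supported. The flow $\Psi$ of $dW/ds=-\nabla_WU(s,W)$ from $s=0$ to $s=1$ satisfies
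\begin{equation}\label{eq:turn}
\|\Psi(u,v)-(P(u),0)\|\le1/2\qquad\text{on }Z.
\end{equation}

\textbf{Step 2: an autonomous objective.} Let $\chi$ be nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $V$ be even, nonincreasing on $[0,\infty)$, equal to $-c_0t^2/2$ on $[-2,2]$ and constant on $[3,\infty)$. Scale $V$, and with it $c_0>0$, so that the gradient and Hessian of $(a,t)\mapsto\chi(a)V(t)$ have norm at most $1/2$.

Put $\lambda=k^{-1/4}$ and $M=\lfloor k^{3/4}/4\rfloor$, and let $\kappa>0$ be a small constant. For $1\le j\le M$ and $\xi\in\RR^3$, define
\[
h_j(\xi)=-\lambda^2\xi_1+\lambda^3\kappa^2\sum_{l=0}^{j-1}U\Big(\frac{\xi_1}\lambda-l,\frac{(\xi_2,\xi_3)}{\lambda\kappa}\Big)+\chi(\xi_1-\lambda j)V(\xi_2).
\]
The nonlinear terms have disjoint supports. Each term in the sum has second derivatives $O(\lambda)$ and third derivatives $O(1/\kappa)$. For large $k$, we thus have $\|\nabla^2h_j\|\le1/2$, with third derivatives bounded independently of $j$ and $k$.

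Write $s=\xi_1/\lambda$ and $W=(\xi_2,\xi_3)/(\lambda\kappa)$. While $\xi_1\le\lambda j+1$, a gradient step reads
\[
s^+=s+\lambda\Big(1-\kappa^2\sum_l\partial_sU(s-l,W)\Big),\qquad
W^+=W-\lambda\sum_l\nabla_WU(s-l,W).
\]
For small $\kappa$, the increment of $s$ lies in $[\lambda/2,2\lambda]$. Start from $s=0$ and $W=(u^0,0)$. For $l\le j$, let $W^l=(u^l,v^l)$ be the common value of $W$ at the iterates with $|s-l|<1/4$. Such iterates exist, and the condition defining them is open. Hence $W^l$ is continuous in $u^0$. It does not depend on $j\ge l$.

Between $W^l$ and $W^{l+1}$, the recursion is an Euler scheme for the flow $\Psi$, with steps $O(\lambda)$ and an error $O(\kappa^2)$ in the vector field. Gr\"onwall's inequality gives $\|W^{l+1}-\Psi(W^l)\|\le C(\lambda+\kappa^2)$, with $C$ depending only on $U$. Fix $\kappa$ so that this is at most $1/2$ for large $k$. By \eqref{eq:turn},
\begin{equation}\label{eq:cover}
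W^l\in Z\quad\Longrightarrow\quad|u^{l+1}-P(u^l)|\le1\ \text{ and }\ |v^{l+1}|\le1 .
\end{equation}

\textbf{Step 3: encoding and reading the bits.} Fix $\omega_1,\dots,\omega_M\in\{-1,1\}$ and put $\omega_0=1$. We construct nested compact intervals $E_l$ of initial values $u^0$, starting from $E_0=[1,2]$, such that $u^l(E_l)=\omega_l[1,2]$ and $|v^l|\le1$ on $E_l$. Since $P(\pm1)=-3$ and $P(\pm2)=3$, \eqref{eq:cover} shows that $u^{l+1}(E_l)\supset[-2,2]$. By continuity, some compact subinterval $E_{l+1}$ is mapped exactly onto $\omega_{l+1}[1,2]$.

Take $u^0\in E_M$ and run gradient descent on $h_j$. After at most $2j/\lambda+1\le k/2+1$ steps, we have $\xi_1\ge\lambda j$ and $\omega_j\xi_2\ge\lambda\kappa$. From then on, $\xi_1$ increases by at least $\lambda^2$ per step, because $\chi'V\le0$, and $\omega_j\xi_2$ does not decrease. After $2\sqrt k+1$ further steps, the factor $\chi$ equals one. Then $\xi_2$ is multiplied by $1+c_0$ at each step until $|\xi_2|\ge2$, which takes $O(\log k)$ steps. For large $k$, the $k$-th iterate therefore satisfies
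\begin{equation}\label{eq:read}
\omega_j\xi_2\ge2 .
\end{equation}

\textbf{Step 4: passing to polynomials.} Consider any initialization in $[-1,1]^3$. The coordinate $\xi_1$ increases at every step. Its increment is at most $2\lambda^2$ outside $[\lambda j+1,\lambda j+2]$, and at most $1$ inside. During $k$ steps it stays in $[-1,2\sqrt k+3]$. The other two coordinates stay in $[-4,4]$. For large $k$, the trajectory thus stays at distance at least $2$ from the boundary of $Y_0=[-3\sqrt k,3\sqrt k]^3$. The oscillation of $h_j$ on $Y_0$ is $O(1)$.

Multiply $h_j$ by a cutoff at scale $\sqrt k$ equal to one near $Y_0$. The derivatives of order $r$ of the product are at most $(Ck)^{r+1}(r!)^2$. Integrating by parts and optimizing over $r$, its Fourier transform at frequency $\nu$ is at most $Ck^3\exp(-c\sqrt{\|\nu\|/k})$. In the inversion formula, discard the frequencies $\|\nu\|>k^4$ and replace $\mathrm e^{\mathrm i\langle\nu,\xi\rangle}$ by its Taylor polynomial of degree $k^5$. The first operation costs $O(\exp(-ck^{3/2}))$ in $C^3(Y_0)$. So does the second, since $|\langle\nu,\xi\rangle|=O(k^{9/2})$.

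For large $k$, we obtain a real polynomial $\tilde h_j$ within $4^{-k}$ of $h_j$ in $C^3(Y_0)$. Its first $k$ gradient iterates are within $2^{-k}$ of those of $h_j$. Hence it satisfies Assumption~\ref{as:descent} on $Y_0$, with absolute constants $\rho\ge1$ and $\Delta$, and it satisfies \eqref{eq:read} with $1$ in place of $2$.

\textbf{Step 5: the tasks.} For $\xi\in\RR^m$, $2\le i\le m-1$ and $1\le j\le M$, set
\[
g_{(i,j)}(\xi)=\tilde h_j(\xi_1,\xi_i,\xi_m),\qquad f_{(i,j)}(\xi)=\min\{1,\max\{0,\xi_i\}\}.
\]
Assumption~\ref{as:descent} holds with $Y=\{\xi:(\xi_1,\xi_i,\xi_m)\in Y_0\}$. Initialize the first and last coordinates at $0$. By Steps 3 and 4, the $i$-th coordinate can be chosen in $[\lambda\kappa,2\lambda\kappa]$ to give any prescribed binary losses on the tasks $(i,1),\dots,(i,M)$. These choices are independent for different $i$, so the tasks are shattered. Lemma~\ref{lem:shatter} concludes the proof.
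\end{proof}

\subsection{The Morse condition does not remove the dependence on $k$}

\begin{proposition}[A logarithmic lower bound]\label{prop:lowerMorse}
There are a fixed Morse parametric family satisfying Assumption~\ref{as:sa}, with $m=2$, and a fixed $1$-Lipschitz loss, such that some set of $\frac12\log_2k-O(1)$ tasks is shattered for every large $k$.
\end{proposition}

\begin{proof}
Let $V$ be an even $C^3$ piecewise polynomial function such that $V(t)=-t^2/2$ on $[-2,2]$, $V''$ is nondecreasing on $[0,\infty)$, and $V''=1$ on $[3,\infty)$. It is coercive and Morse, with critical points $0$ and $\pm t^*$, where $t^*>2$. Let $\psi$ and $\beta$ be compactly supported $C^3$ piecewise polynomial functions. We require that $\beta(t)=t$ near $0$, that $\psi$ be supported in $\{|\log t|\le1/7\}$, and that $\psi=1$ on $\{|\log t|\le1/12\}$. Take $\cT=[1/2,2/3]$, $\Theta=[0,1]\times\{0\}$ and
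\[
g(\tau,\xi)=\tau V(\xi_1)+\tfrac12V(\xi_2)-\epsilon\psi(\xi_1)\beta(\xi_2),\qquad f(\xi)=\min\{1,\max\{0,\xi_2\}\}.
\]
For small fixed $\epsilon>0$, the Hessian in $\xi$ has norm less than one, and $\partial_{\xi_1}g\ne0$ whenever $\xi_1\in\operatorname{supp}\psi$. Elsewhere $g$ is a separable sum of Morse functions. The family is therefore Morse parametric.

For $1\le j\le M$, define $\tau_j\in\cT$ by $\log(1+\tau_j)=1/(2+4^{-j})$. Given $\omega\in\{0,1\}^M$, put $\ell=\sum_{i=1}^M2\omega_i4^{i-1}$ and start from $(\mathrm e^{-\ell},0)$. As long as $\xi_2=0$ and $\xi_1\le2$, the $t$-th iterate for task $\tau_j$ satisfies
\[
\log\xi_1=\frac{t-2\ell-\ell4^{-j}}{2+4^{-j}} .
\]
The fractional part of $\ell4^{-j}$ lies in $\omega_j/2+[0,1/6]$.

If $\omega_j=1$, all these iterates have $|\log\xi_1|\ge4/27>1/7$. The coordinate $\xi_1$ increases to $t^*$ without meeting the support of $\psi$. Thus $\xi_2$ stays at zero and the loss is $0$.

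If $\omega_j=0$, the first iterate in the support of $\psi$ occurs at time $2\ell+\lfloor\ell4^{-j}\rfloor\le2\cdot4^M$, and $\psi=1$ there. The next iterate has $\xi_2=\epsilon$, and $\xi_1$ has passed the support for good. Then $\xi_2$ increases to $t^*$, and the loss equals $1$ after a number of further steps depending only on $\epsilon$. The $M$ tasks are thus shattered as soon as $k\ge2\cdot4^M+O(1)$.
\end{proof}

\begin{remark}[What remains open]
The exact power of $\log k$ in the Morse case is not determined here. Also, the tasks of Theorem~\ref{th:lower} depend on $k$. We do not know whether a fixed semi-algebraic family with degenerate critical points can require a power of $k$ tasks.
\end{remark}

\end{document}
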